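# Large sample limit of semiparametric EM with an unrestricted background

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to locate the dominant component of a heterogeneous sample is to model it as normal, leave the background unrestricted, and run EM with a weighted kernel density estimate of the background. This model is not identifiable, and the existing guarantees concern suitably chosen kernel weights rather than those the algorithm produces. We determine what the algorithm computes. With bandwidth $h$, its iterates enter the interior of the identified set and then follow an explicit differential equation on a time scale of $h^{-2}$ iterations. Its fixed points converge to the zeros of an explicit function of the data density that does not involve the kernel. After extrapolation over two bandwidths they are $\sqrt n$-normal and efficient for this limit. The limit generally differs from the true parameter, even when the algorithm starts at the truth. Under a diffuse background, however, its location bias is two orders smaller than that of fixed downweighting rules. All results cover the binned FFT implementation.

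## 1 Introduction

Many data sets consist of one prominent peak on a background of unknown shape. Classical robust statistics treats the background as contamination and limits its influence (Huber, 1964; Basu et al., 1998). A second tradition estimates it, by alternating an EM update of the peak with a kernel density estimate (KDE) weighted by posterior probabilities. Such algorithms have been proposed for false discovery rates (Robin et al., 2007), sequential clustering (Song et al., 2010) and disease subtyping (You et al., 2024). Barua and Basu (2025) accelerate the iteration by FFT and propose it as a robust estimator of location.

It has not been known what this algorithm estimates. The consistency theorem of You et al. (2024) asserts that suitable kernel weights exist. The consistency theorem and central limit theorem (CLT) of Barua and Basu (2025) assume that the weighted KDE converges to the true background. Al Mohamad and Boumahdaf (2016) note how difficult the asymptotics of these iterations are. Theory is available for related kernel methods (Bordes et al., 2007; Benaglia et al., 2009) in *identifiable* models. Ma et al. (2018) give a CLT assuming that the algorithm converges near the truth, and Du Roy de Chaumaray et al. (2025) give rates for maximum smoothed likelihood. With an unrestricted background, a continuum of parameters fits the data density exactly. One can select among them by maximizing the weight (Patra and Sen, 2016; Arias-Castro and Jiang, 2021), but EM contains no explicit selection rule.

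We show that the smoothing step supplies one. Let $f$ be the data density, $a$ the weighted normal component, $b=f-a$ the implied background, and $T$ the vector of sufficient statistics, including the constant. The algorithm solves
$$\int T\,a\,\frac{b''}{b}=0 .$$
We prove this for the sample algorithm, without assuming that it starts near a solution. We describe its trajectory, locate its fixed points and obtain their limit distribution.

Two earlier ideas lie behind this picture. Smoothing inside EM is known to act much like a roughness penalty (Silverman et al., 1990; Nychka, 1990). Slow motion along a manifold of equilibria goes back at least to Katzenberger (1991), and Li et al. (2022) use it to describe implicit bias in stochastic gradient descent. Here the fast variable is a random function, its sampling noise can far exceed the drift, and the manifold has a boundary. We cancel the noise with an approximate conservation law. We control the boundary with an entropy inequality based on the variational method of Donsker and Varadhan (1975).

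## 2 Fitting a single dominant component

Let $Y_1,\dots,Y_n$ be i.i.d. with law $P$, empirical measure $P_n$ and density
$$f=\pi_0f_0+(1-\pi_0)f_1, \tag{1}$$
where $f_0$ is normal. Let $\phi$ be the standard normal density. We write a weighted normal component as
$$a_\eta(y)=\phi(y)\exp\{\eta^\top T(y)\}.$$
Here $T=(1,y)^\top$ if the variance is known to be one, and $T=(1,y,y^2)^\top$ if it is fitted. The component has weight $p(\eta)=\int a_\eta$ and mean $\theta(\eta)$. The true parameter $\eta^*$ satisfies $a_{\eta^*}=\pi_0f_0$. The moment map $\mu(\eta)=\int Ta_\eta$ is a diffeomorphism onto an open set.

Given background probabilities $s_t(Y_i)\in[0,1]$, one iteration is
$$\mu(\eta_{t+1})=\int(1-s_t)T\,dP_n,\qquad g_{t+1}(x)=\int k(x,y)s_t(y)\,dP_n(y),\qquad s_{t+1}=\frac{g_{t+1}}{a_{\eta_{t+1}}+g_{t+1}}. \tag{2}$$
Thus $g_t$ is the background KDE multiplied by its mixing weight. For the exact KDE, $k(x,y)=\mathbb K_h(x-y)$, where $\mathbb K_h=h^{-1}\mathbb K(\cdot/h)$. Linear binning, FFT convolution and linear interpolation replace this function by its bilinear interpolant on a grid of spacing $\Delta$. With that choice, (2) is the iteration in Proposition 1 of Barua and Basu (2025). We allow either choice.

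We call a start *admissible* if the $s_0(Y_i)$ are independent fair coin flips, or if all of them are at least a fixed $c_0>0$. The following conditions hold throughout.

**Condition 1 (Kernel, bandwidth and grid).** $\mathbb K$ is an even $C^2$ probability density, positive on $(-1,1)$ and zero elsewhere. Write $\kappa=\int z^2\mathbb K$ and $\kappa_4=\int z^4\mathbb K$. The bandwidth is $h\asymp n^{-\beta}$ with $0<\beta<1/3$, and $\Delta\le\sqrt{h/n}$.

**Condition 2 (Data density).** $f$ is positive, smooth and eventually monotone in each tail. It satisfies $f(y)\le Ce^{-c|y|}$ and $|f^{(j)}(y)|\le C_j(1+|y|)^{C_j}f(y)$ for every $j$.

Finite mixtures of normal and logistic densities satisfy Condition 2 and are real analytic.

### 2.1 The identified set and the drift

Put $r_\eta=a_\eta/f$ and $b_\eta=f-a_\eta$, and define
$$\mathcal H=\operatorname{int}\{\eta:\sup r_\eta<\infty\},\qquad \mathcal I=\{\eta\in\mathcal H:\sup r_\eta<1\}.$$
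The set $\mathcal H$ consists of components with lighter tails than the data. The set $\mathcal I$ is the interior of the identified set $\{\eta:a_\eta\le f\}$. On $\mathcal I$ let $\psi_\eta=Ta_\eta/b_\eta$ and
$$\Psi(\eta)=\int\psi_\eta\,b_\eta'',\qquad M(\eta)=\int TT^\top\frac{a_\eta f}{b_\eta},\qquad V(\eta)=-\frac\kappa2M(\eta)^{-1}\Psi(\eta). \tag{3}$$
Let $\Phi_u$ be the flow of $\dot\eta=V(\eta)$. A zero $\eta^\dagger$ of $\Psi$ is *nondegenerate* if $D\Psi(\eta^\dagger)$ is invertible. It is *stable* if all eigenvalues of $DV(\eta^\dagger)$ have negative real part.

Informally, each smoothing step adds $\kappa h^2b''/2$ to the background. EM restores the fit $a+g=f$ while conserving $\mu-\int\psi g$ to first order. The displacement that remains is $h^2V$.

### 2.2 Limit and large sample properties

We write $\tilde O(x_n)$ for a quantity bounded by $x_n(\log n)^C$. All such bounds hold on an event whose probability tends to one, uniformly over iterations. Put
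$$\varrho_n=h^2+\frac1{nh^3}.$$

Fix any compact $\mathcal C\subset\mathcal H$, and let $t_{\mathcal C}$ be the first $t\ge1$ with $\eta_t\notin\mathcal C$. The set $\mathcal C$ need not lie in the identified set. If $f$ has heavier tails than every member of the normal family in use, then $\mathcal H$ is the whole parameter space. One compact set then contains, with probability tending to one, all iterates whose weight exceeds a given positive level. Indeed, $(1-s_t)P_n\le P_n$ bounds their means and variances and keeps the variances away from zero. In that case stopping at $t_{\mathcal C}$ only excludes a component that is dying out.

**Theorem 1 (Trajectory).** *Let $f$ be real analytic and $\tau,U>0$. There is a compact $\mathcal K\subset\mathcal I$ such that the following holds from any admissible start, with probability tending to one. For all $\tau h^{-2}\le t<t_{\mathcal C}$,*
$$\eta_t\in\mathcal K,\qquad \|g_t-b_{\eta_t}\|_\infty=\tilde O\big(h^2+(nh)^{-1/2}\big),$$
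*and for all $0\le j\le Uh^{-2}$ with $t+j<t_{\mathcal C}$,*
$$\eta_{t+j}=\Phi_{jh^2}(\eta_t)+\tilde O(\varrho_n).$$

**Theorem 2 (Fixed points).** *With probability tending to one:*

*(i) Every fixed point of (2) with $\hat\eta\in\mathcal C$ and $p(\hat\eta)\le1-h^2$ has $\hat\eta$ in a fixed compact subset of $\mathcal I$, and $\Psi(\hat\eta)=\tilde O(\varrho_n)$. In particular, these fixed points approach the zero set of $\Psi$ uniformly.*

*(ii) Given a nondegenerate zero $\eta^\dagger$, there is a fixed point with $\hat\eta=\eta^\dagger+\tilde O(\varrho_n)$.*

The bound on $p$ excludes trivial solutions such as $s\equiv0$. At the usual bandwidth $h\asymp n^{-1/5}$ the rate in (ii) is $n^{-2/5}$, up to logarithms.

**Theorem 3 (CLT).** *Let $1/8<\beta<1/6$, and let $\hat\eta_h$ be fixed points converging in probability to a nondegenerate zero $\eta^\dagger$. Evaluate at $\eta^\dagger$ the quantities $A=D\Psi$,*
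$$\xi=\psi''-\psi\frac{b''}b,\qquad \Lambda=\frac\kappa2\int\frac{fb''}{b}\Big(r\psi''-\psi\frac{b''}b\Big)+\frac{\kappa_4}{12\kappa}\int b\,\psi^{(4)} .$$
*Then*
$$\sqrt n\,\big(\hat\eta_h-\eta^\dagger+h^2A^{-1}\Lambda\big)=-A^{-1}\sqrt n\int\xi\,d(P_n-P)+o_p(1).$$
*Consequently, for such fixed points at bandwidths $h$ and $2h$,*
$$\sqrt n\Big(\frac{4\hat\eta_h-\hat\eta_{2h}}3-\eta^\dagger\Big)\rightsquigarrow\mathcal N\big(0,\;A^{-1}\operatorname{Var}\{\xi(Y)\}A^{-\top}\big).$$

If $f$ moves in a smooth, compactly supported direction $v$ with $\int v=0$, then $\Psi(\eta^\dagger)$ changes at rate $\int\xi v$. Hence this variance is the nonparametric efficiency bound for the functional $\eta^\dagger$.

**Corollary 1 (Inconsistency).** *(i) Let $\eta_0\in\mathcal I$ and $s_0=1-r_{\eta_0}$. If $\Phi_u(\eta_0)$ exists for $0\le u\le U$, then*
$$\max_{t\le Uh^{-2}}|\eta_t-\Phi_{th^2}(\eta_0)|\xrightarrow{p}0 .$$
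*If $\Phi_u(\eta_0)$ tends to a stable zero $\eta^\dagger$, then $\eta_t=\eta^\dagger+\tilde O(\varrho_n)$ for all $t\ge Ch^{-2}\log n$.*

*(ii) Suppose that $\eta^*\in\mathcal I$ and $\int Tf_0f_1''/f_1\ne0$. Then, with probability tending to one, a fixed neighbourhood of $\eta^*$ contains no fixed point, and the run started from the true posterior probabilities leaves it.*

The integral in (ii) does not involve $\pi_0$. For $f_0=N(0,1)$ and $f_1=N(d,\sigma^2)$ with $\sigma>1$, we have $\eta^*\in\mathcal I$, and the second coordinate of the integral is $-2d/\sigma^4$. Thus (ii) applies to the mixture $0.6N(10,1)+0.4N(20,16)$ simulated by Barua and Basu (2025), whether or not the variance is fitted. This does not contradict their theorems, which are conditional on a consistent background estimate. It shows that running the algorithm to a fixed point does not supply one.

**Notes on practical usage.** By Corollary 1, every point of $\mathcal I$ is the limiting output of some run of $o(h^{-2})$ iterations. A short run therefore reflects its start. Standard errors for a converged run should use $\xi$, and they refer to $\eta^\dagger$.

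## 3 Diffuse and separated backgrounds

We now compute the limit in two settings, with the variance known to be one. The first is a narrow peak on a broad background.

**Proposition 1.** *Let $f_0=\phi$ and $f_1(y)=\lambda q(\lambda y)$, where the density $q$ satisfies Condition 2 and $|q^{(j)}|\le C_jq$ for all $j$. For small $\lambda>0$, the flow started at $\eta^*$ tends to a stable zero with*
$$p^\dagger=\pi_0-4\sqrt\pi\,(1-\pi_0)q''(0)\lambda^3+O(\lambda^4),$$
$$\theta^\dagger=-\frac{8\sqrt\pi}3\,\frac{1-\pi_0}{\pi_0}\Big(q'''-\frac{3q'q''}{2q}\Big)(0)\,\lambda^4+O(\lambda^5).$$

For a logistic density of unit scale, the bracket equals $q\ell(3\ell^2-5)/4$ with $\ell=q'/q\in(-1,1)$. So the location estimate itself is inconsistent whenever this background is off centre.

The bias is nevertheless very small. Consider a downweighting estimator defined by $\int(y-\theta)W(y-\theta)f(y)\,dy=0$, where $W\ge0$ is a fixed, nonzero, even Schwartz function. Density power divergence (Basu et al., 1998) has this form. By the implicit function theorem, its root near zero is
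$$\frac{1-\pi_0}{\pi_0}\,\frac{\int z^2W}{\int z^2W\phi}\;q'(0)\,\lambda^2+o(\lambda^2).$$
Absorbing the background therefore reduces the bias from order $\lambda^2$ to order $\lambda^4$.

In the second setting the two components barely overlap.

**Proposition 2.** *Let $f_0=\phi$, $f_1=\phi(\cdot-d)$ and $1/2<\pi_0<1$. For large $d$ there is a stable zero, and as $d\to\infty$,*
$$p^\dagger\to2\pi_0-1,\qquad \theta^\dagger\sim\pi^3\,\frac{1-\pi_0}{\pi_0}\,\frac{\phi(d/2)}{d^2}.$$

For a well separated 60–40 mixture, this solution locates the peak almost exactly but gives it weight about $0.2$. This matters for sequential peak extraction, whose later stages need consistent weights from earlier ones.

## 4 Conclusion

Kernel EM with an unrestricted background resolves the lack of identifiability through its smoothing step, and (3) gives the rule it follows. The resulting functional can be estimated efficiently and can have very small location bias. It is generally not the true component.

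We have not shown that every trajectory of the flow converges, or that the iteration converges exactly at a fixed sample size. Polynomial tails and bandwidths with $\beta\ge1/3$ are also outside our results.

## Proofs and supporting results

### Notation and the sample event

Constants $c,C$ may change from line to line but never depend on $n$ or $t$. We take $n$ large and put
$$Z=P_n-P,\qquad \nu=\frac1{nh},\qquad \varepsilon=h^2+\sqrt\nu,\qquad |w|_h=|w|+h|w'|.$$
Since $\beta<1/3$, we have $\tilde O(\varepsilon^2)=o(h^2)$.

The function $\eta\mapsto\log\sup r_\eta$ is convex, hence continuous on $\mathcal H$. Perturbing the coefficient of $y$ gives, uniformly on compact subsets of $\mathcal H$,
$$r_\eta(y)\le Ce^{-c|y|}. \tag{4}$$
On compact subsets of $\mathcal I$, the function $\psi_\eta=Tr_\eta/(1-r_\eta)$ and all its derivatives in $(y,\eta)$ therefore decay exponentially. In particular $V$ is smooth.

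The kernel $k$ is symmetric, lies between $0$ and $C/h$, and vanishes for $|x-y|\ge2h$. It is at least $c/h$ for $|x-y|\le h/2$. The linear interpolation bounds for $C^2$ functions, with $\Delta\le h\sqrt\nu$, give
$$|k(x,y)-\mathbb K_h(x-y)|\le C\nu/h,\qquad h|\partial_x\{k(x,y)-\mathbb K_h(x-y)\}|\le C\sqrt\nu/h. \tag{5}$$
We write $kw(y)=\int k(x,y)w(x)\,dx$.

Let $J=\{f\ge\nu\log^3n\}$. This is an interval of length $O(\log n)$ that eventually contains any compact set. On $J$ put $\delta=(\nu\log n/f)^{1/2}\le1/\log n$. Divide $J$ into equal *cells* of length between $h/5$ and $h/4$.

With probability tending to one, all $|Y_i|\le L=C\log n$, and
$$|Z(I)|\le C\big\{h\sqrt{\nu f(y)\log n}+n^{-1}\log n\big\}$$
for all intervals $I\subset[-L-1,L+1]$ of length at most $4h$ and all $y\in I$. This follows from Bernstein's inequality and a union bound over endpoints on a grid of mesh $1/n$. We work on this event. Integration by parts gives, for Lipschitz $w$ and $y\in I\cap J$,
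$$\Big|\int_Iw\,dZ\Big|\le Ch\,\delta(y)f(y)\sup_I|w|_h. \tag{6}$$
Summing over cells gives
$$|w|_h\le x/\sqrt f\ \text{ on }J\quad\Longrightarrow\quad\int_Jw\,dZ=\tilde O(x\sqrt\nu). \tag{7}$$

A cell $B$ contains $N_B\asymp nhf$ sample points, with $f$ evaluated anywhere in $B$. The unweighted estimate $\hat f=\int k(\cdot,y)\,dP_n(y)$ satisfies $|\hat f-f|_h\le C\delta f+\tilde O(h^2f)$ on $J$. Every weighted estimate satisfies $0\le g\le\hat f$, and $|g|_h\le Cf$ on $J$.

The *fringe* consists of the points outside $J$ or within $3h$ of its endpoints. There $f,\hat f,g$ and $a_\eta$ are $\tilde O(\nu)$. The integral over the fringe of a polynomially bounded function, against any of these or against $P_n$, is also $\tilde O(\nu)$. We use this freely to pass between $J$ and $\mathbb R$.

For a state $(\eta,g)$ we drop the subscript $\eta$ and write
$$m=a+g,\qquad s=g/m,\qquad e=m-f=g-b.$$
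A superscript $+$ denotes the next state.

### Entering the identified set: supporting lemmas

By (4), choose $R$ so that $r_\eta\le1/12$ on $|y|\ge R$ for all $\eta\in\mathcal C$. Put $J_R=J\cap\{|y|\ge R\}$.

**Lemma 1.** *(i) If $\eta\in\mathcal C$ and $x=\inf_{J_R}g/f$, then $x^+\ge x/(3x+1/4)$.*

*(ii) If $\eta$ lies in a compact subset of $\mathcal I$ on which $\sup r_\eta\le\rho<1$, and $x=\inf_Jg/f$, then $x^+\ge(1-o(1))\,x/(2x+\rho)$.*

*In both cases a bound $x\ge c$ is preserved, for $c$ small enough.*

*Proof.* For (i), $s\ge x/(x+1/12)$ on $J_R$. For $y\in J_R$, one of $[y-h,y]$ and $[y,y+h]$ lies in $J_R$. By (5) and (6), the $P_n$-integral of $k(y,\cdot)$ over that interval is $(1/2+o(1))f(y)\ge f(y)/3$.

For (ii), use $s\ge x/(x+\rho)$ on both intervals when both lie in $J$. Otherwise use the one that does, on which $r\le\rho/2$ by (4). ∎

For weights $s_i=s(Y_i)\in[0,1]$ that are positive on $J$, let $z_B$ be the average of $\log s_i$ over the cell $B$. Define
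$$G(s)=\int_J\log s\,dP_n,\qquad \Theta(s)=\sum_{B\cap[-R-1,R+1]\neq\emptyset}|z_{B'}-z_B|,\qquad X=\int_J\Big(1-\frac m{\hat f}\Big)^2dP_n,$$
where $B'$ is the cell to the right of $B$.

**Lemma 2 (Entropy inequality).** *If $\eta^+\in\mathcal C$, then*
$$G(s^+)-G(s)\ge h^2\Theta(s)+cX^+-Ch^2.$$

*Proof.* The index $i$ runs over sample points in $J$. Put
$$W_{ij}=\frac{k(Y_i,Y_j)}{n\hat f(Y_i)},\qquad x_i=\sum_jW_{ij}s_j=\frac{g^+(Y_i)}{\hat f(Y_i)},\qquad v_i=\sum_jW_{ij}(s_j-x_i)^2.$$
Each row $W_i$ is a probability vector. Also $W_{ij}\asymp1/N_B$ when $Y_i\in B$ and $Y_j$ is in the same or an adjacent cell.

*A doubly stochastic approximation.* Let $Q^0_{ij}=\min(W_{ij},W_{ji})$ for $Y_j\in J$, and $Q^0_{ij}=0$ otherwise. Put $\epsilon_B=1$ if $B$ meets the fringe, and $\epsilon_B=C\sup_B\{\delta+h(1+|y|)^C\}$ if not. Comparing $\hat f(Y_i)$ with $\hat f(Y_j)$ gives, for $Y_i\in B$,
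$$(1-\epsilon_B)W_{ij}\le Q^0_{ij}\le W_{ij}.$$
The deficits $d_i=1-\sum_jQ^0_{ij}$ therefore lie in $[0,\epsilon_B]$. Obtain $Q$ from $Q^0$ by adding $d_id_j/\sum_{l\in B}d_l$ whenever $Y_i,Y_j$ lie in the same cell $B$, with $0/0=0$. Then $Q$ is symmetric and stochastic on the sample points in $J$.

Write $\chi_i^2=\sum_j(Q_{ij}-W_{ij})^2/W_{ij}$. Then
$$\sum_{i\in B}\chi_i^2\le2N_B\epsilon_B^2+CN_B\Big(\frac{\sum_Bd_i^2}{\sum_Bd_i}\Big)^2\le CN_B\epsilon_B^2,$$
and so $n^{-1}\sum_i\chi_i^2\le Ch^2+\tilde O(\nu)\le Ch^2$.

*A tilt.* Let $\mathbf u_B$ be the uniform distribution on the sample points of $B$. For each cell in the sum defining $\Theta$, and each $Y_i\in B$, put
$$Q_i'=Q_i+\operatorname{sign}(z_{B'}-z_B)\frac{nh^2}{N_B}(\mathbf u_{B'}-\mathbf u_B).$$
Leave the other rows unchanged. In the changed rows $N_B\asymp nh$ and $Q_{ij}\ge W_{ij}/2$, and entries change by at most $ChW_{ij}$. Thus $Q'$ is stochastic, and its divergences $\chi_i'^2$ from $W_i$ satisfy $n^{-1}\sum_i\chi_i'^2\le Ch^2$. Moreover,
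$$\frac1n\sum_{i,j}Q'_{ij}\log s_j=G(s)+h^2\Theta(s).$$

*The smoothing step.* With $W^s_{ij}=W_{ij}s_j/x_i$, we have the identity
$$\log x_i=\sum_jQ'_{ij}\log s_j-\mathrm{KL}(Q_i'\|W_i)+\mathrm{KL}(Q_i'\|W_i^s).$$
Let $H^2$ be the sum of squared differences of square roots, so that $H^2\le\mathrm{KL}\le\chi^2$. Since $s_j,x_i\le1$, we have $H^2(W_i,W_i^s)\ge v_i/4$. The triangle inequality for $H$ gives $\mathrm{KL}(Q_i'\|W_i^s)\ge v_i/8-\chi_i'^2$. Hence
$$\frac1n\sum_i\log x_i\ge G(s)+h^2\Theta(s)+\frac1{8n}\sum_iv_i-Ch^2. \tag{8}$$

*The E-step.* We have $\log s_i^+=\log x_i-\log u_i$, where $u_i=(m^+/\hat f)(Y_i)\le C$. Also $-\log u_i\ge1-u_i+c(1-u_i)^2$. In view of (8), it suffices to prove
$$\frac1n\sum_iu_i\le1+\frac1{8n}\sum_iv_i+Ch^2. \tag{9}$$
Write $u_i=x_i+(a^+/\hat f)(Y_i)$. Because $Q$ is doubly stochastic,
$$\sum_i(x_i-s_i)=\sum_{i,j}(W_{ij}-Q_{ij})(s_j-x_i)\le\sum_i\chi_i\sqrt{v_i}\le\sum_i(2\chi_i^2+v_i/8).$$
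Also $n^{-1}\sum_is_i\le1-p(\eta^+)$.

For the other term, put $\hat e=\hat f-f$, so that $a^+/\hat f=r^+-r^+\hat e/\hat f$. Since $kr^+=r^++O(h^2)$,
$$\int r^+dP_n=p(\eta^+)+\int r^+\hat e+O(h^2).$$
By (7),
$$\int_J\frac{r^+\hat e}{\hat f}\,dP_n=\int_Jr^+\hat e-\int_J\frac{r^+\hat e^2}{\hat f}+\int_J\frac{r^+\hat e}{\hat f}\,dZ=\int r^+\hat e+\tilde O(\varepsilon^2).$$
Thus $\int_J(a^+/\hat f)\,dP_n=p(\eta^+)+O(h^2)$, which proves (9). ∎

**Lemma 3.** *Fix $\tau>0$. There is $c>0$ such that, in an admissible run, every block of $\lceil\tau h^{-2}\rceil$ consecutive times in $[2,t_{\mathcal C})$ contains a state with*
$$g\ge cf\ \text{ on }J,\qquad \int_J\frac{e^2}f=o(1),\qquad \sup r_\eta\le1-c/2. \tag{10}$$
*The $o(1)$ term is uniform. Every fixed point considered in Theorem 2(i) also satisfies (10).*

*Proof.* An admissible start gives $g_1\ge cf$ on $J$. For coin flips, we add to the sample event the requirement that a third of the points of each cell have $s_0=1$. Its probability tends to one by Hoeffding's inequality, since $N_B\ge c\log^3n$.

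It follows that $G(s_1)\ge-C$ and that the weights on $J$ remain positive. By Lemma 1(i), $s_t\ge c$ on $J_R$ for $1\le t<t_{\mathcal C}$. Hence $z_B\ge-C-\Theta$ for every cell. Using the arithmetic–geometric mean inequality for the second bound, we get
$$G(s)\ge-C-\Theta(s),\qquad g^+\ge ce^{-\Theta(s)}f\ \text{ on }J.$$

Lemma 2 now gives $G(s^+)\ge(1-h^2)G(s)-Ch^2$. So $-C\le G(s_t)\le0$ throughout the run. Summing Lemma 2 over a block produces a time $t$ with $\Theta(s_{t-1})\le C$ and $X_t\le Ch^2$, where $C$ depends on $\tau$.

This gives the first assertion of (10). The second follows from (7), because $|m/\hat f|_h\le C$ on $J$. These two imply $\int\{a-(1-c)f\}_+=o(1)$. Every limit point of such parameters in $\mathcal C$ therefore has $\sup r_\eta\le1-c$. Continuity of $\sup r_\eta$ gives the third assertion.

At a fixed point with $p\le1-h^2$, some weight in $J$ is positive, since $P_n(J^c)=o(h^2)$. Positivity spreads from cell to cell, so $g>0$ on $J$. Lemma 1(i) forces $g\ge f/4$ on $J_R$. Lemma 2 gives $\Theta\le C$ and $X\le Ch^2$, and we conclude as before. ∎

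### The slow drift: supporting lemmas

Fix a compact $\mathcal K\subset\mathcal I$. Call a state *relaxed* if $g\ge cf$ and $|e|_h=\tilde O(\varepsilon\sqrt f)$ on $J$.

**Lemma 4 (Relaxation).** *Suppose that (10) holds at time $t_0$ and that $\eta_t\in\mathcal K$ for $t_0\le t\le t_1$. For these $t$,*
$$|\eta_{t+1}-\eta_t|\le(1-c)^{t-t_0}o(1)+\tilde O(\varepsilon),$$
*and the state is relaxed once $t\ge t_0+\log^2n$.*

*Proof.* By Lemma 1(ii), the bound $g\ge cf$ persists. So on $J$ we have $m\asymp f$, $|s|_h\le C$ and $a/m\le1-c$. Off the fringe, (5) and (6) give $g^+=\mathbb K_h*(sf)+\zeta$ with $|\zeta|_h=\tilde O(\sqrt{\nu f})$. Since $sf=b+ae/m$, this reads
$$e^+=(a^+-a)+(\mathbb K_h*b-b)+\mathbb K_h*\Big(\frac am\,e\Big)+\zeta. \tag{11}$$
On the part of the fringe inside $J$, we have directly $|e|_h\le Cf=\tilde O(\sqrt{\nu f})$.

We first use the information geometry of EM (Csiszár and Tusnády, 1984). Let $\varphi(x,y)=x\log(x/y)-x+y$, which is convex and homogeneous of degree one. Put
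$$D^2=\int_J\varphi(f,m)\asymp\int_Je^2/f,\qquad \tilde a=af/m,\qquad \tilde m=a^++sf.$$
By (7), $\mu(\eta^+)=\int_JT\tilde a+\tilde O(\sqrt\nu)$. As long as $D=o(1)$, which will follow by induction, this gives
$$|\eta^+-\eta|\le CD+\tilde O(\sqrt\nu).$$
It also shows that the convex function $\eta'\mapsto\int_J\varphi(\tilde a,a_{\eta'})$ has gradient $\tilde O(\sqrt\nu)$ at $\eta^+$. Subadditivity of $\varphi$ and the identity $\varphi(\tilde a,a)=(a/m)\varphi(f,m)$ then yield
$$\int_J\varphi(f,\tilde m)\le\int_J\varphi(\tilde a,a^+)\le(1-c)D^2+\tilde O(\sqrt\nu)\,|\eta^+-\eta|.$$

By Jensen's inequality, $\varphi(\mathbb K_h*f,\mathbb K_h*\tilde m)\le\mathbb K_h*\varphi(f,\tilde m)$. Off the fringe, the pair $(f,m^+)$ differs from $(\mathbb K_h*f,\mathbb K_h*\tilde m)$ by $\tilde O(\varepsilon\sqrt f)$. The function $\sqrt\varphi$ has Lipschitz constant $C/\sqrt f$ on $[cf,Cf]^2$. Minkowski's inequality therefore gives
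$$D^+\le(1-c)D+\tilde O(\varepsilon).$$
This proves the first claim.

After $\frac12\log^2n$ steps, $|\eta^+-\eta|=\tilde O(\varepsilon)$. From then on, (11) shows that $S=\sup_J|e|/\sqrt f$ satisfies $S^+\le(1-c)S+\tilde O(\varepsilon)$. Since $S\le C$, another $O(\log n)$ steps give $S=\tilde O(\varepsilon)$. Differentiating (11) gives the bound on $h|e'|$ one step later. ∎

**Lemma 5 (Conservation law).** *For a relaxed state with $\eta\in\mathcal K$, put $\mu^+=\int(1-s)T\,dP_n$ and*
$$E=\int_J\psi\frac{e^2}m-\int_J\psi\frac em\,dZ.$$
*Then*
$$\begin{aligned}\mu^+-\mu(\eta)-\int\psi\,(g^+-g)&=E-\int s\,(k\psi-\psi)\,dP_n+\tilde O(\nu)\\&=-\frac{\kappa h^2}2\Psi(\eta)+\tilde O(\varepsilon^2).\end{aligned} \tag{12}$$

*Proof.* The definition of $\psi$ gives $(1-s)T-s\psi=-\psi e/m$ and $\mu(\eta)-\int\psi g=-\int\psi e$. Also $\int\psi g^+=\int s\,k\psi\,dP_n$. The left side of (12) is therefore exactly
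$$\int\psi e-\int\psi\frac em\,dP_n-\int s\,(k\psi-\psi)\,dP_n.$$
The first two terms contribute $E$ on $J$. They contribute $\tilde O(\nu)$ off $J$, because $|\psi e/m|\le|\psi|+|T|$.

By (7), $E=\tilde O(\varepsilon^2)$. Finally, $k\psi-\psi=\kappa h^2\psi''/2+O(h^4+\nu)$, and $\int s\psi''dP_n=\int b\psi''+\tilde O(\varepsilon)=\Psi+\tilde O(\varepsilon)$. ∎

**Proposition 3.** *Under the hypotheses of Lemma 4, for $t_0+\log^2n\le t\le t'\le t_1$,*
$$\eta_{t'}-\eta_t=h^2\sum_{j=t}^{t'-1}V(\eta_j)+\tilde O\big(\varepsilon+(t'-t)\varepsilon^2\big). \tag{13}$$
*With an additional error $o(1)$, this holds for all $t_0\le t\le t'\le t_1+1$.*

*Proof.* In (12) substitute $g^+-g=(e^+-e)-(a^+-a)$. Since $T+\psi=Tf/b$,
$$\int(T+\psi)(a^+-a)=M(\eta)(\eta^+-\eta)+\tilde O(\varepsilon^2).$$
Put $H_t=M(\eta_t)^{-1}\int\psi_{\eta_t}e_t=\tilde O(\varepsilon)$. Replacing $\eta_t$ by $\eta_{t+1}$ in $M(\eta_t)^{-1}\int\psi_{\eta_t}e_{t+1}$ costs $\tilde O(\varepsilon^2)$. Hence
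$$\eta_{t+1}-\eta_t=h^2V(\eta_t)+H_{t+1}-H_t+\tilde O(\varepsilon^2).$$
Summing proves (13). By Lemma 4, the omitted initial and final steps contribute $o(1)$ in total. ∎

**Lemma 6 (The flow avoids the boundary).** *Let $f$ be real analytic. Suppose that a solution of $\dot\eta=V(\eta)$ in $\mathcal I$, defined on a finite interval $[0,u_*)$, stays in a compact subset of $\mathcal H$. Then it converges to a point of $\mathcal I$ as $u\uparrow u_*$.*

*Proof.* Choose $R$ as before for this compact set. Put
$$\bar G(\eta)=\int f\log(1-r_\eta)\le0,\qquad \mathcal F(\eta)=\int a\,(b'/b)^2.$$
The gradient of $\bar G$ is minus the first column of $M$. Integration by parts gives
$$\frac{d\bar G}{du}=\frac\kappa2\int\frac{ab''}b=\frac\kappa2\Big(\mathcal F-\int\frac{a'b'}b\Big)\ge c\mathcal F-C.$$
Apply the Cauchy–Schwarz inequality to $V^\top MV=-\kappa V^\top\Psi/2$, and integrate by parts again:
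$$|V|^2\le C\int\frac{r\,b''^2}b=C\int\Big\{rb''\Big(\frac{b'}b\Big)^2-(rb'')'\,\frac{b'}b\Big\}\le C(1+\mathcal F).$$
The last bound uses $a\ge c$ on $[-R,R]$ and $b\ge f/2$ outside. Since $\bar G\le0$, we get $\int_0^{u_*}\mathcal F\,du<\infty$. So the solution has a limit $\bar\eta$.

Suppose $\bar\eta\notin\mathcal I$. Then $b_{\bar\eta}$ has a zero in $(-R,R)$. The oscillation of $\log b$ on $[-R,R]$ is at most $C\sqrt{\mathcal F}$, so $\mathcal F\to\infty$. For any $C_1$, we thus have $d\bar G/du>C_1|\dot\eta|$ near $u_*$. By Fatou's lemma, for $u$ near $u_*$,
$$\bar G(\bar\eta)>\bar G(\eta(u))+C_1|\eta(u)-\bar\eta|.$$
We obtain a contradiction by proving that
$$\bar G(\eta)\ge\bar G(\bar\eta)-C|\eta-\bar\eta|\qquad\text{for }\eta\in\mathcal I\text{ near }\bar\eta. \tag{14}$$

The function $b_{\bar\eta}$ is analytic, so it has finitely many zeros. The part of $\bar G$ away from them is smooth in $\eta$. Let $I$ be a small interval around a zero $y_0$. By the Weierstrass preparation theorem, $b_\eta(z)$ is locally a nonvanishing analytic function of $(z,\eta)$ times $\prod_j(z-z_j(\eta))$, where all $z_j(\bar\eta)=y_0$. Up to a smooth term, the contribution of $I$ is therefore $\sum_j\mathcal L(z_j(\eta))$, where
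$$\mathcal L(z)=\int_If(y)\log|y-z|\,dy.$$

Let $F$ be the local holomorphic extension of the distribution function. Near $y_0$, the functions $\mathcal L$ and $\pi|\operatorname{Im}F|$ have the same distributional Laplacian, namely $2\pi f\,dy$ on the real axis. By Weyl's lemma, $\mathcal L=\operatorname{Re}H+\pi|\operatorname{Im}F|$ with $H$ holomorphic. The sum
$$\sum_jH(z_j(\eta))=\frac1{2\pi i}\oint H\,\frac{b_\eta'}{b_\eta}$$
is smooth in $\eta$. The sum $\sum_j|\operatorname{Im}F(z_j(\eta))|$ is nonnegative and vanishes at $\bar\eta$. This proves (14). ∎

### Proof of Theorem 1 (Trajectory)

Choose a smooth $\omega:\mathcal H\to[0,1]$ with compact support and $\omega=1$ on $\mathcal C$. Solutions of $\dot\eta=\omega V$ in $\mathcal I$ are slowed versions of solutions of $\dot\eta=V$. By Lemma 6 they exist for all positive times.

Apply Lemma 3 with $\tau/4$. The parameters in $\mathcal C$ allowed by (10) form a compact set $\mathcal K_0\subset\mathcal I$. Let $\mathcal K\subset\mathcal I$ be a compact neighbourhood of the set swept out from $\mathcal K_0$ by the slowed flow in time $\tau$.

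Given $\tau h^{-2}\le t<t_{\mathcal C}$, choose a time $t_0$ satisfying (10) with $\tau/4\le h^2(t-t_0)\le3\tau/4$. Along the iterates, $V=\omega V$. Up to time $t$ or the first exit from $\mathcal K$, whichever comes first, Proposition 3 and Gronwall's inequality keep the iterates within $o(1)$ of the slowed flow from $\eta_{t_0}$. So no exit occurs. Thus $\eta_t\in\mathcal K$, and the state is relaxed by Lemma 4. This gives the bound on $g_t-b_{\eta_t}$.

It follows that (13) holds throughout $[\tau h^{-2},t_{\mathcal C})$. Since $\varepsilon+\varepsilon^2/h^2=O(\varrho_n)$, Gronwall's inequality gives the last claim. ∎

### Proof of Theorem 2 (Fixed points)

For (i), Lemma 3 puts $\hat\eta$ in a fixed compact subset of $\mathcal I$. Lemma 4, applied to the constant run, shows that the state is relaxed. The left side of (12) vanishes, so $\Psi(\hat\eta)=\tilde O(\varrho_n)$.

For (ii), freeze $\eta$ in a small closed ball around $\eta^\dagger$ and update only $g$ and $s$. The resulting map on $[0,1]^n$ is continuous and monotone. Its iterates from $s\equiv1$ decrease to its largest fixed point $s_\eta$. Lemma 1(ii) gives $g\ge cf$ on $J$. Equation (11), with $a^+=a$ and $e^+=e$, shows that this state is relaxed.

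The map $\eta\mapsto s_\eta$ is continuous. Indeed, limit points of $s_{\eta'}$ as $\eta'\to\eta$ are fixed points, so they are at most $s_\eta$. Conversely, fix $0<x<1$. For $\eta'$ near $\eta$, we have $xg/(a_{\eta'}+xg)\ge xs_\eta$ at every sample point. Monotonicity then gives $s_{\eta'}\ge xs_\eta$.

Therefore
$$\Psi_n(\eta)=-\frac2{\kappa h^2}\Big\{\int(1-s_\eta)T\,dP_n-\mu(\eta)\Big\}$$
is continuous. By (12) it equals $\Psi(\eta)+\tilde O(\varrho_n)$. Brouwer's theorem, applied to $\eta-D\Psi(\eta^\dagger)^{-1}\Psi_n(\eta)$, gives a zero of $\Psi_n$ within $\tilde O(\varrho_n)$ of $\eta^\dagger$. This is a fixed point of (2). ∎

### Proof of Theorem 3 (CLT)

Work at the fixed point, which is relaxed. Put
$$\gamma=\kappa h^2/2,\qquad e_0=fb''/b,\qquad e_1=e-\gamma e_0.$$
Note that $(1-r)e_0=b''$ and $h^4\le\sqrt\nu$.

*Pointwise error.* Let $m_0=f+\gamma e_0$. Taylor expansion gives
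$$\gamma e_0=(\mathbb K_h*b-b)+\mathbb K_h*(a\gamma e_0/m_0)+\zeta_0,\qquad |\zeta_0|_h=\tilde O(h^4f).$$
Subtracting this from (11), we obtain off the fringe
$$e_1=\mathbb K_h*\Big(\frac{af}{mm_0}\,e_1\Big)+\zeta-\zeta_0.$$
Since $af/(mm_0)\le1-c$, the last step of the proof of Lemma 4 gives
$$|e_1|_h=\tilde O(\sqrt{\nu f})\quad\text{on }J. \tag{15}$$

*Integrated error.* Let $w$ be smooth and bounded, with bounded derivatives. From $s=1-r+re/m$ and (7),
$$\int sw\,dP_n=\int wb+\int w(1-r)\,dZ+\int wre+\tilde O(\varepsilon^2). \tag{16}$$
The fixed point equation gives
$$\int w(b+e)=\int s\,kw\,dP_n=\int sw\,dP_n+\gamma\int wb''+\tilde O(\varepsilon^2).$$
Combine these two identities and replace $w$ by $w/(1-r)$. The result is
$$\int we_1=\int w\,dZ+\tilde O(\varepsilon^2). \tag{17}$$

*Expansion of the conservation law.* By (15) and (17),
$$\int_J\psi\frac{e^2}m=\gamma^2\int\psi\frac{e_0^2}f+2\gamma\int\psi\frac{e_0}f\,dZ+\tilde O(\nu+h^6).$$
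By (15) and (7),
$$\int_J\psi\frac em\,dZ=\gamma\int\psi\frac{e_0}f\,dZ+\tilde O(\nu).$$
Next, $k\psi-\psi=\gamma\psi''+\kappa_4h^4\psi^{(4)}/24+O(h^6+\nu)$. So (16) and (17) give
$$\int s\,(k\psi-\psi)\,dP_n=\gamma\Big\{\Psi+\int\psi''dZ+\gamma\int r\psi''e_0\Big\}+\frac{\kappa_4h^4}{24}\int b\psi^{(4)}+\tilde O(\nu+h^6).$$
Insert these in the first line of (12) and divide by $\gamma$:
$$\Psi(\hat\eta)+\int\xi_{\hat\eta}\,dZ+h^2\Lambda(\hat\eta)=\tilde O(h^4+\nu/h^2)=o(n^{-1/2}).$$
The last equality is where we use $1/8<\beta<1/6$.

By Theorem 2(i) and nondegeneracy, $\hat\eta-\eta^\dagger=\tilde O(h^2)$. Linearizing $\Psi$, and replacing $\hat\eta$ by $\eta^\dagger$ in $\xi$ and $\Lambda$, costs $\tilde O(h^4+h^2\sqrt\nu)=o(n^{-1/2})$ by (7). This proves the expansion. Extrapolation cancels its $h^2$ term, and the ordinary CLT applies because $\xi$ is bounded. ∎

### Proof of Corollary 1

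For the stated start, (5)–(7) give $\eta_1=\eta_0+\tilde O(\sqrt\nu)$ and show that (10) holds at $t=1$. Proposition 3 and Gronwall's inequality give the first claim.

Near a stable zero, some time-$U$ map of the flow halves the distance to that zero. By (13), each block of $\lceil Uh^{-2}\rceil$ iterations does the same up to an error $\tilde O(\varrho_n)$. Iterating over blocks proves the rest of (i).

Finally, $\Psi(\eta^*)=\pi_0\int Tf_0f_1''/f_1$. Part (ii) now follows from Theorem 2(i) and part (i). ∎

### Proof of Proposition 1

Put $\epsilon=(1-\pi_0)q(0)\lambda/\pi_0$ and $\eta=\eta^*+\epsilon v$. Then $b_\eta=\pi_0\epsilon\,\Gamma$, where
$$\Gamma(y)=\frac{q(\lambda y)}{q(0)}-\phi(y)\frac{e^{\epsilon v^\top T(y)}-1}\epsilon.$$
For small $(v,\lambda)$ we have $\Gamma\ge q(\lambda y)/(2q(0))$. Hence $\Psi$ and $\epsilon M$ extend smoothly to a neighbourhood of $(v,\lambda)=(0,0)$. At that point,
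$$\Psi=0,\qquad \epsilon M=\pi_0\int TT^\top\phi^2,\qquad \partial_v\Psi=\pi_0\operatorname{diag}\Big(\frac1{4\sqrt\pi},\frac3{8\sqrt\pi}\Big).$$
The flow $\epsilon M\dot v=-\kappa\Psi/2$ thus has a linearly stable equilibrium at $v=0$ when $\lambda=0$. For small $\lambda$ this equilibrium persists and attracts a fixed ball around $v=0$. It satisfies $v=O(\lambda^2)$, because $\Psi=O(\lambda^2)$ at $v=0$.

Let $Q=q''/q$ and $\ell=q'(0)/q(0)$. Expanding the two coordinates of $\Psi=0$, and using $\int y^2\phi\phi''=1/(8\sqrt\pi)$, gives
$$\lambda^2Q(0)+\frac{v_1}{4\sqrt\pi}=O(\lambda^3),\qquad \lambda^3Q'(0)+\frac{3v_2}{8\sqrt\pi}+\frac{\lambda\ell v_1}{8\sqrt\pi}=O(\lambda^4).$$
Solve these and use $\theta=\epsilon v_2$ and $p=\pi_0\exp(\epsilon v_1+\theta^2/2)$. ∎

### Proof of Proposition 2

Here $\mathcal H=\{0<\theta<d\}$. Put $\pi_1=1-\pi_0$ and $\epsilon=\phi(d/2)/d^2$, and write $p=\pi_0-\pi_1e^\alpha$. We work on the box $|\alpha|\le d^{-2}$, $0\le\theta\le C\epsilon$. There $b\ge cf$, so the derivatives of $\Psi/p$ in $(\alpha,\theta)$ up to order three are $O(d^C)$.

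At $\theta=0$, with $z=d(y-d/2)$,
$$\frac{b''}b=y^2-1-\frac{2z}{1+e^{\alpha-z}}.$$
Changing variables gives $\Psi/p=-\epsilon\,(dI_1,\ d^2I_1/2+I_2)^\top$ at $\theta=0$, where
$$I_j(\alpha)=e^{-\alpha/2}\int z^je^{-z^2/(2d^2)}\operatorname{sech}\frac{z-\alpha}2\,dz.$$
We have $I_1(0)=0$. Uniformly on the box, $I_1'\to2\pi$ and $I_2\to2\pi^3$.

Without the second peak, the $\theta$-derivative of $\Psi/p$ at $\theta=0$ would be $(0,2\pi_0/(\pi_0-p))^\top$. The second peak changes this vector, and its $\alpha$-derivative, by at most
$$C\int\frac{\phi(y)(d+|y|)^C}{1+e^{\alpha-z}}\,dy=O(d^C\epsilon).$$
Therefore
$$\frac\Psi p=\Big(-\epsilon dI_1,\ \ \frac{2\pi_0e^{-\alpha}}{\pi_1}\,\theta-\epsilon\big(d^2I_1/2+I_2\big)\Big)^\top+O(d^C\epsilon^2). \tag{18}$$
The remainder has $\alpha$-derivative $O(d^C\epsilon^2)$ and $\theta$-derivative $O(d^C\epsilon)$.

Set $\alpha=x/d^2$ and $\theta=\epsilon\vartheta$, and multiply the coordinates of (18) by $d/\epsilon$ and $1/\epsilon$. The resulting map converges uniformly to the invertible affine map
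$$(x,\vartheta)\mapsto\big(-2\pi x,\ \ 2\pi_0\vartheta/\pi_1-\pi x-2\pi^3\big).$$
Brouwer's theorem gives a zero with $x\to0$ and $\vartheta\to\pi^3\pi_1/\pi_0>0$. This zero lies in $\mathcal I$ and has the stated asymptotics.

By (18), the matrix $D\Psi$ at this zero has positive diagonal entries of orders $d\epsilon$ and $1$. Its off-diagonal entries are $O(d^C\epsilon)$, so its symmetric part is positive definite. Since $M$ is positive definite, the zero is stable. ∎
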